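\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\tc}{\mathbf{t}_{\text{c}}}
\newcommand{\gam}{\boldsymbol{\gamma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\vm}{v_{\text{m}}}
\newcommand{\dd}{\,\text{d}}
\newcommand{\T}{^{\text{T}}}

\begin{document}

\title{Sharp Detour Bound for the Generating Curve of a Proper Planar Virtual Tube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A curve virtual tube guides robots along the tangent of a generating curve, although the tube may contain shorter routes. This paper asks how much can be lost in this way. The tube is assumed to be planar, to contain its generating curve, and to be proper, namely its cross sections are disjoint and stop short of the centers of curvature. It is proved that the generating curve is then less than $7.55$ times as long as the shortest path in the tube from its starting point to the finishing line, whatever the width, the curvature and the number of turns. The best constant is exactly $\pi+J$, where $J$ is the value of an explicit infinite-dimensional linear program, and it exceeds $7.51$. A second result concerns a robot that starts in the core where the tube keeping term is inactive, stays in the tube and is never pushed backward. Its passing time is at most $24$ times the minimum time within the core, plus a term proportional to the accumulated disturbance from other robots. In three dimensions, proper tubes with thin cross sections have unbounded detour.
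\end{abstract}

\begin{IEEEkeywords}
Virtual tube, vector field, time optimality, shortest path, self-approaching curve.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{he} curve virtual tube of Quan, Gao and Bai \cite{QGB} replaces the individual trajectories of a robotic swarm with one obstacle-free region. The region is swept by straight cross sections perpendicular to a \emph{generating curve}. Each robot is driven perpendicularly to its current cross section, and its progress is measured by arc length on the generating curve. This curve may come from interpolated waypoints or from a recorded flight, and nothing requires it to be short. The main geometric requirement is that the tube be \emph{proper}, so that every point has a unique moving direction. It is therefore natural to ask how much slower such guidance can be than the best motion inside the same tube.

Later work on virtual tubes has treated regularity \cite{MQ} and speed \cite{Lv}. In \cite{Lv}, the passing time is reduced by iterative learning, and optimality is analyzed on a circular arc. For a general tube, an elementary bound follows from the scaling factor in \cite{QGB}, which compares arc length on the generating curve with arc length on a parallel curve. However, this bound tends to infinity as the inner boundary approaches a center of curvature, as happens when the tube swings around a doorframe.

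Detour bounds that hold for a whole class of curves are known in geometry. A curve is \emph{self-approaching} if its remaining part always lies ahead of its normal line. Such curves arise as steepest descent curves of quasi-convex functions \cite{MP}. In the plane, their length is at most $5.3331\ldots$ times the distance between their endpoints \cite{IKL}. The factor drops to $2\pi/3$ if the property holds in both directions \cite{Rote}. Shortest paths of these two types inside a polygon are studied in \cite{BKL}, \cite{HK}. These results concern entire normal lines and Euclidean distance. They do not cover generating curves, since every smooth simple arc generates a thin proper tube. For intrinsic metrics, Ohta \cite{Ohta} bounds the length of self-contracted curves in certain CAT(0) spaces, with constants that depend on the space. To the author's knowledge, no bound independent of the tube has been given before.

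This paper shows that properness alone gives such a bound in the plane. The reason is global. A shortcut gains length only by turning on the inside of the generating curve, and disjoint cross sections force it to spiral outward or inward if it keeps turning. The contributions are as follows.
\begin{enumerate}
\item[(i)] Over all proper planar tubes, the supremum of the ratio between the generating curve and the shortest path to the finishing line is identified as $\pi+J$, where $J$ is the value of a linear program. It is proved that $7.51<\pi+J<7.55$. No closed form for $J$ is claimed.
\item[(ii)] A bound on the passing time is proved for the saturated controller with a lateral tube keeping term. It applies to a robot that starts in the core, stays in the tube and is never pushed backward. The constants are universal, but are not claimed to be sharp.
\item[(iii)] Examples show that no universal bound exists if cross sections may overlap, or if the tube is three-dimensional.
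\end{enumerate}
The lower bound in (i) uses involutes and logarithmic spirals, an idea taken from the study of self-approaching curves \cite{MP}, \cite{IKL}.

Section II gives the models and the problem. Section III collects three lemmas, and Section IV states the main results. Section V presents the examples, and Section VI concludes. The longer proofs are in the appendices.

\section{Problem Formulation}

\subsection{Curve Virtual Tube Model}
Write $\e(\beta)=[\cos\beta\ \sin\beta]\T$ and $x^+=\max(x,0)$. The generating curve is a $C^2$ curve $\gam:[0,L]\to\mathbb{R}^2$ parameterized by arc length $u$. Its unit tangent is $\tc=\e(\theta)$ with $\theta(u)$ continuous, and its right unit normal is $\n=\e(\theta-\pi/2)$. Given continuous functions $w_{\text{l}}\le0\le w_{\text{r}}$, the tube $\mathcal{T}$ is the image of
\begin{equation}
\mathbf{X}(u,w)=\gam(u)+w\n(u),\quad w_{\text{l}}(u)\le w\le w_{\text{r}}(u). \label{tube}
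\end{equation}
Fixing $u$ gives the \emph{cross section} $\mathcal{C}(u)$, and $\mathcal{C}(L)$ is the \emph{finishing line}.

\textbf{Assumption 1}. The tube is \emph{proper}, namely $\mathbf{X}$ is injective and $1+w\theta'(u)>0$ on the domain of \eqref{tube}.

The first condition is the uniqueness of cross sections required in \cite{QGB}. The second corresponds to the finiteness of the scaling factor there. Under \textit{Assumption 1}, the quantities $u,w,\theta,\tc,\n$ are functions on $\mathcal{T}$, and any Lipschitz path in $\mathcal{T}$ satisfies
\begin{equation}
\dot{\p}=(1+w\theta')\dot u\,\tc+\dot w\,\n. \label{vel}
\end{equation}

\textbf{Remark 1}. By compactness, a proper tube remains proper when it is widened slightly. Choose the new boundaries as smooth graphs over $u$ with $w_{\text{l}}<0<w_{\text{r}}$. They are $C^1$ curves transversal to the cross sections. Hence finely inscribed polygons, or $C^1$-close smooth curves, are again graphs over $u$. So every proper tube lies in a proper tube with the same generating curve and with polygonal, or smooth, boundaries.

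\subsection{Robot Model}
The \emph{core} $\mathcal{T}_0\subset\mathcal{T}$ is given by $\underline w(u)\le w\le\overline w(u)$, where $\underline w\le\overline w$ are Lipschitz. A robot with maximum speed $\vm>0$ obeys
\begin{equation}
\dot{\p}=\text{sat}\left(\vm\tc+\omega\n,\vm\right)+\bxi. \label{robot}
\end{equation}
Here $\text{sat}(\cdot,\vm)$ is the projection onto the disk of radius $\vm$. The measurable \emph{tube keeping term} $\omega\n$ vanishes in the core, and elsewhere it is zero or points toward the core along the cross section. The \emph{disturbance} $\bxi$ is bounded and measurable.

\textbf{Remark 2}. The modified swarm controller of \cite{QGB}, which is used in all the experiments there, has this form when the half-width of the tube is at least the avoidance radius $r_{\text{a}}$. The core is obtained by removing a length $r_{\text{a}}$ from both ends of each cross section. The disturbance is the change of the command caused by the robot avoidance term. Its norm is at most the norm of that term, and it vanishes for a lone robot.

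\textbf{Assumption 2}. The robot satisfies $\p(0)\in\mathcal{T}_0$. On the time interval $[0,\tau]$, it stays in $\mathcal{T}$ and $\tc\T\dot{\p}\ge0$ almost everywhere.

\subsection{Problem Formulation}
Let $d$ be the length of the shortest path in $\mathcal{T}$ from $\gam(0)$ to $\mathcal{C}(L)$. A robot following $\tc$ from $\gam(0)$ at full speed needs the time $L/\vm$, whereas the minimum time is $d/\vm$. Similarly, let $d_0$ be the length of the shortest path in $\mathcal{T}_0$ from $\p(0)$ to $\mathcal{C}(L)$.

\textbf{Curve virtual tube detour problem}. Determine
\begin{equation*}
C^*\triangleq\sup L/d
\end{equation*}
over all tubes satisfying \textit{Assumption 1}. Under \textit{Assumptions 1-2}, bound $\tau$ in terms of $d_0$, $\vm$ and $\bxi$ only.

Widening does not increase $d$. By \textit{Remark 1}, $C^*$ is therefore unchanged if the boundaries are required to be smooth, as in \cite{QGB}, or polygonal.

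\section{Preliminaries}

\subsection{Left-Turning Arcs}
A polygonal arc is \emph{left-turning} if it turns left by an angle in $(0,\pi)$ at every vertex. The headings of its edges are taken as increasing real numbers. Let $\beta$ lie between the first and last headings. The \emph{tangent line} $\mathcal{L}(\beta)$ has direction $\e(\beta)$ and passes through the edge of heading $\beta$, or through the vertex where the heading jumps over $\beta$. The first lemma says that an arc cannot spiral outward after it has started to spiral inward.

\textbf{Lemma 1}. Let $\Gamma$ be a simple left-turning arc from $\z^-$ to $\z^+$. If $\z^-$ is strictly right of $\mathcal{L}(\beta_1)$ and $\z^+$ is strictly right of $\mathcal{L}(\beta_2)$, then $\beta_1>\beta_2+2\pi$.

\emph{Proof}. See \emph{Appendix A}. $\square$

\subsection{A Linear Program and Its Multipliers}
Throughout the paper, $D\triangleq3\pi/2$. A nonincreasing function $f:[0,\infty)\to[0,1]$ is \emph{admissible} if
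\begin{equation}
H_f(x)\triangleq\int_0^{D}f(x+v)\cos v\dd v\ge0\quad\text{for all }x\ge0. \label{H}
\end{equation}
Define
\begin{equation}
J\triangleq\sup\left\{\int_0^\infty f(x)\dd x:\ f\text{ is admissible}\right\}. \label{J}
\end{equation}
Geometrically, $f(x)$ is the radius of curvature of a spiral at turning angle $x$ before its end. Condition \eqref{H} keeps the earlier part of the spiral behind each normal line.

A \emph{multiplier} is a nonnegative locally finite measure $\mu$ on $[0,\infty)$. With $k(v)\triangleq\sin\left(\min(v^+,D)\right)$, put
\begin{equation}
W_\mu(y)\triangleq y+\int k(y-x)\dd\mu(x). \label{W}
\end{equation}

\textbf{Lemma 2}. The following statements hold.
\begin{enumerate}
\item[(i)] $J>4.37$.
\item[(ii)] Some multiplier satisfies $W_\mu<4.406$ on $[0,\infty)$.
\item[(iii)] For any $Y,\epsilon>0$, some multiplier satisfies $W_\mu\le J+\epsilon$ on $[0,Y]$.
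\item[(iv)] Let $K\ge\pi+1$. If some multiplier satisfies $W_\mu\le K$ on $[0,Y]$, then it can be chosen to satisfy also $\mu([0,x])\le x+2\pi$ for all $x\ge0$.
\end{enumerate}

\emph{Proof}. See \emph{Appendix B}. $\square$

\subsection{Area Swept between Two Paths}

\textbf{Lemma 3}. Under \textit{Assumption 1}, let $\p,\q$ be Lipschitz paths in $\mathcal{T}$ on a common compact interval, with the same initial point. Suppose that $u(\p(t))=u(\q(t))$ and that this function is nondecreasing. With $\lambda=\Vert\p-\q\Vert$,
\begin{equation*}
\int\tc\T\dot{\p}\dd t\le4\int\Vert\dot{\q}\Vert\dd t+6\pi\int\dot\lambda^+\dd t .
\end{equation*}

\emph{Proof}. See \emph{Appendix C}. $\square$

\section{Detour Bounds for Passing through a Curve Virtual Tube}

\subsection{Sharp Bound for the Generating Curve}
Two further lemmas connect tubes with the linear program. Multipliers give upper bounds for all tubes, and admissible functions give examples.

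\textbf{Lemma 4}. Let $K\ge\pi+1$. Suppose that for every $Y>0$ some multiplier satisfies $W_\mu\le K$ on $[0,Y]$. Then $C^*\le\pi+K$.

\emph{Proof}. See \emph{Appendix D}. $\square$

\textbf{Lemma 5}. Every admissible $f$ with positive integral satisfies $C^*\ge\pi+\int_0^\infty f\dd x$.

\emph{Proof}. See \emph{Appendix E}. $\square$

The main result follows.

\textbf{Theorem 1}. Every planar tube satisfying \textit{Assumption 1} has
\begin{equation*}
L\le(\pi+J)\,d ,
\end{equation*}
and no smaller constant is valid for all such tubes. Moreover,
\begin{equation*}
7.51<C^*=\pi+J<7.55 .
\end{equation*}

\emph{Proof}. \textit{Lemma 5} and \textit{Lemma 2(i)} give $C^*\ge\pi+J>7.51$. \textit{Lemma 4} and \textit{Lemma 2(ii)} give $C^*\le\pi+4.406<7.55$, so $J$ is finite. Since $J>\pi+1$, \textit{Lemma 4} and \textit{Lemma 2(iii)} give $C^*\le\pi+J+\epsilon$ for every $\epsilon>0$. $\square$

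\textbf{Remark 3}. It is observed in \cite{QGB} that one region may be described by different generating curves. By \textit{Theorem 1}, two proper descriptions with the same starting point and finishing line have lengths within a factor of $7.55$. In a teach-and-repeat design, a proper tube around the taught trajectory can never contain a route to the finishing line that is $7.55$ times shorter.

\subsection{Passing Time with Tube Keeping and Disturbance}
A robot away from the generating curve follows a parallel curve until the tube keeping term or another robot moves it sideways. Its path is then not covered by \textit{Theorem 1}, but a universal bound survives.

\textbf{Theorem 2}. Under \textit{Assumptions 1-2}, the robot \eqref{robot} satisfies
\begin{equation*}
\vm\tau\le(6\pi+5)\,d_0+(6\pi+2)\int_0^\tau\Vert\bxi\Vert\dd t .
\end{equation*}
In particular, if $\bxi=\mathbf{0}$, then $\tau\le24\,d_0/\vm$.

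\emph{Proof}. See \emph{Appendix F}. $\square$

\textbf{Remark 4}. The coefficient of $d_0$ cannot be lowered below $\pi+J$. To see this, use a tube from \textit{Lemma 5} as the core and start a lone robot at $\gam(0)$. \textit{Theorem 2} does not bound the disturbance integral, so it does not exclude congestion or deadlock in a swarm. It shows that any delay beyond the factor $24$ must come from the disturbance.

\section{Examples}

\subsection{A Nearly Worst Planar Tube}
A circular arc of angle close to $2\pi$, with cross sections reaching almost to its center, has $L/d$ close to $2\pi$. The function \eqref{f0} in \emph{Appendix B} describes a worse tube. Its generating curve is a logarithmic spiral of length $0.652/0.275>2.37$, followed by an arc of the unit circle of angle $2+\pi$. The shortcut follows the evolute of the spiral for a length $0.652$. It then goes straight for a length $0.348$ to the center of the circle. \emph{Appendix E} approximates this limiting shape by proper tubes.

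\subsection{Overlapping Cross Sections}
The local condition $1+w\theta'>0$ is not sufficient. Traverse the unit circle counterclockwise $N$ times, with $w_{\text{l}}=-1+1/N$ and $w_{\text{r}}=0$. Then $L=2\pi N$. The path that moves to the inner boundary and follows it visits all cross sections in order, and its length is less than $1+2\pi$.

\subsection{Three-Dimensional Tubes}
In space, the turns of the preceding example can be stacked.

\textbf{Proposition 1}. There are tubes in $\mathbb{R}^3$ with arbitrarily large $L/d$ whose cross sections are pairwise disjoint rectangles, each perpendicular to a smooth generating curve and containing the corresponding point of that curve.

\emph{Proof}. Let $N\ge2$, $\epsilon=1/N$, and let $\e_r,\e_\phi,\e_z$ be the cylindrical frame at angle $\phi\in[0,2\pi N]$. Take the helix $\gam=\e_r+\epsilon\phi\e_z$ with the normal rectangles
\begin{equation*}
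\epsilon\phi\e_z+r\e_r+\zeta(\e_z-\epsilon\e_\phi),\quad\epsilon\le r\le2,\quad|\zeta|\le\epsilon .
\end{equation*}
Such a point has distance $R=\sqrt{r^2+\epsilon^2\zeta^2}$ from the axis. Its height minus $\epsilon$ times its polar angle equals $\zeta+\epsilon\arcsin(\epsilon\zeta/R)$ modulo $2\pi\epsilon$. For fixed $R$, this expression increases with $\zeta$ and has absolute value less than $\pi\epsilon$. So the point determines $\zeta$, then $r$ and $\phi$, and the rectangles are disjoint. Moving to $r=\epsilon$ and keeping $\zeta=0$ gives $d\le1+2\sqrt2\pi$, whereas $L>2\pi N$. $\square$

\section{Conclusion}
Properness was introduced to make the moving direction in a virtual tube unique. In the plane, it also forces the generating curve to be within the sharp factor $\pi+J\in(7.51,7.55)$ of the shortest path to the finishing line. Under \textit{Assumption 2}, an undisturbed robot with lateral tube keeping is within a factor of $24$ of the minimum time in the core. In space, properness alone gives no bound. The best constants in \textit{Theorem 2} and a closed form for $J$ remain undetermined.

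\appendices

\section{Proof of Lemma 1}
Consider a subarc of $\Gamma$ that runs from a point $\x$ of a directed line to a point $\x'$ of that line, and otherwise lies strictly on its left. With its chord, it forms a simple polygon. If $\x'$ were ahead of $\x$, the polygon would be traversed clockwise, and its turning angles would sum to $-2\pi$. This is impossible, because only the two turns at the ends of the chord can be right turns, and each is smaller than $\pi$. Hence
\begin{equation}
\x'\text{ is behind }\x. \label{behind}
\end{equation}
All turns of the polygon are then left turns, so it is convex.

Let $[\x_0,\x_1]$ be the edge or vertex that defines $\mathcal{L}(\beta_2)$. After $\x_1$, the arc enters the left side of this line. Since it ends on the right side, it returns to the line, first at a point $\x_2$. By \eqref{behind} and simplicity, $\x_2$ is behind $\x_0$. The subarc from $\x_1$ to $\x_2$ and its chord bound a closed convex polygon $\mathcal{R}$.

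Follow $\Gamma$ backward from $\x_0$, unless $\x_0=\z^-$. It enters the interior of $\mathcal{R}$, because it goes to the left side of the line and the turn at $\x_0$ is smaller than $\pi$. It cannot meet the part of $\Gamma$ from $\x_0$ to $\x_2$. By \eqref{behind}, it cannot meet the chord behind $\x_0$ either. Thus all of $\Gamma$ up to $\x_2$ lies in $\mathcal{R}$. In particular, $\z^-\in\mathcal{R}$, while $\z^+\notin\mathcal{R}$.

Apply the same argument at $\beta_1$ to the reversed and reflected arc. It gives a convex polygon $\mathcal{R}'\ni\z^+$ whose vertices occur on $\Gamma$ no later than the edge or vertex defining $\mathcal{L}(\beta_1)$. If $\beta_1\le\beta_2$, then $\mathcal{R}'\subset\mathcal{R}$, which contradicts $\z^+\notin\mathcal{R}$.

Suppose that $\beta_2<\beta_1\le\beta_2+2\pi$. The arc arrives at $\x_2$ with a heading $\beta_3\in(\beta_2+\pi,\beta_2+2\pi)$. If $\beta_1\le\beta_3$, then $\mathcal{L}(\beta_1)$ supports $\mathcal{R}$. If $\beta_1>\beta_3$, then the line of heading $\beta_1$ through $\x_2$ supports $\mathcal{R}$. The line $\mathcal{L}(\beta_1)$ equals it or lies to its right, since the intervening edges have headings in $(\beta_1-\pi,\beta_1]$. In both cases $\mathcal{R}$ lies in the closed left half-plane of $\mathcal{L}(\beta_1)$, which contradicts $\z^-\in\mathcal{R}$. $\square$

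\section{Proof of Lemma 2}

\emph{(i)} Take $b=0.275$, $c=0.652$ and
\begin{equation}
f(x)=\begin{cases}1&0\le x<2\\ ce^{-b(x-2)}&x\ge2.\end{cases} \label{f0}
\end{equation}
For $x\ge2$, one has $H_f(x)=f(x)(b-e^{-bD})/(1+b^2)>0$, because $e^{-bD}<0.2737$. Also,
\begin{align*}
H_f(0)&=\sin2-c\,\frac{e^{-b(D-2)}+\sin2-b\cos2}{1+b^2}\\
&>0.9092-0.652\times1.3928>0 .
\end{align*}
On $(0,2)$, differentiation gives $H_f''+H_f=-f(x+D)<0$. This interval is shorter than $\pi$, so the maximum principle gives $H_f>0$ on it. Thus $f$ is admissible, and $J\ge2+c/b>4.37$.

\emph{(ii)} Put $x_0=1.96$ and
\begin{equation*}
m=-\frac1{\cos x_0}\approx2.63538,\quad K_0=x_0-\tan x_0\approx4.39828 .
\end{equation*}
Define a signed measure $\mu_0$ recursively. It has an atom $m$ at $0$, no mass on $(0,x_0]$, and the density
\begin{equation}
1+\nu(x)=K_0-x+\mu_0([0,x-D]),\quad x>x_0. \label{dens}
\end{equation}
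On $[0,x_0]$, the function $W_{\mu_0}=y+m\sin y$ increases to $K_0$, and its derivative vanishes at $x_0$. In the sense of distributions, $k''+k=\delta_0-\mathbf{1}_{(D,\infty)}$. So \eqref{dens} gives $W_{\mu_0}''+W_{\mu_0}=K_0$ for $y>x_0$, and hence $W_{\mu_0}=K_0$ there.

It remains to examine the sign of the density. The function $\nu$ jumps by $m$ at $D$, is continuous afterward, and satisfies $\nu'(x)=\nu(x-D)$ for $x>D+x_0$. Its first five pieces are listed below. Here $t$ is measured from the left end of each interval, and the coefficients are rounded to five decimals.
\begin{center}
\footnotesize
\begin{tabular}{ll}
\hline
Interval & $\nu$\\
\hline
$(x_0,D)$ & $1.43828-t$\\
$(D,D+x_0)$ & $1.32128-t$\\
$(D+x_0,2D)$ & $-0.63872+1.43828t-t^2/2$\\
$(2D,2D+x_0)$ & $-0.46783+1.32128t-t^2/2$\\
$(2D+x_0,3D)$ & $0.20108-0.63872t+0.71914t^2-t^3/6$\\
\hline
\end{tabular}
\end{center}
The second, third and fourth pieces are concave, with end values above $-0.64$. The fourth exceeds $0.06$ for $t\ge1/2$. The fifth has its minimum near $t=0.549$, where it exceeds $0.039$, and it ends above $0.41$. On $[3D,3D+1/2]$, one has $\nu'>-0.47$. Therefore $\nu>0$ on $[2D+1/2,3D+1/2]$. This interval has length $D$, so the delay equation keeps $\nu$ positive forever.

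Thus the density is negative only on $(K_0,D)$, where it equals $K_0-x$. Put $\Delta=D-K_0<0.315$. Take the mass $\Delta^2/2<0.05$ from $(D,D+0.03)$, where the density exceeds $2.29$, and use it to raise the density on $(K_0,D)$ to zero. The result is a multiplier $\mu$. Since $k$ is $1$-Lipschitz, the change in \eqref{W} is at most the moved mass weighted by its displacement. Hence
\begin{equation*}
W_\mu\le K_0+\Delta^3/6+0.05\times0.03<4.406 .
\end{equation*}

\emph{(iii)} Let $\sigma$ be a probability measure on $[0,Y]$, and put $f(x)=\sigma((x,\infty))$. For a finite multiplier $\mu$ on $[0,Y]$, Fubini's theorem gives
\begin{equation*}
\int W_\mu\dd\sigma=\int_0^\infty f\dd x+\int H_f\dd\mu .
\end{equation*}
Note that $H_f=0$ on $[Y,\infty)$. So the infimum over $\mu$ is $\int f\dd x\le J$ if $f$ is admissible, and $-\infty$ otherwise.

The minimax theorem \cite{Fan} allows the maximum over a compact convex set and the infimum over a convex set to be exchanged, if the function is affine in each variable and continuous in the first. With the weak topology for $\sigma$, it gives $\inf_\mu\max_{[0,Y]}W_\mu\le J$.

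\emph{(iv)} Suppose that the mass bound fails, and let $x_1$ be the infimum of the points where it fails. Let $\mu_1$ consist of $\mu$ on $[0,x_1)$ and enough of its atom at $x_1$ to give total mass $x_1+2\pi$. Let $\bar\mu$ be $\mu_1$ plus Lebesgue measure on $(x_1+D,\infty)$. Then $\bar\mu$ satisfies the mass bound. Three ranges of $y\le Y$ are checked.

For $y\le x_1+\pi$, the removed mass has $k(y-x)\ge0$ and the added mass has $k(y-x)=0$. So $W_{\bar\mu}\le W_\mu\le K$.

For $y\ge x_1+D$, put $v=\min(y-x_1-D,D)$. Then
\begin{equation*}
W_{\bar\mu}(y)=-\pi/2+v+1-\cos v\le\pi+1\le K .
\end{equation*}

Finally, $k$ is convex on $[\pi,\infty)$, so $W_{\bar\mu}$ is convex on $[x_1+\pi,x_1+D]$. If this interval meets $[0,Y]$, then the value at its left end is at most $K$, and the value at its right end is $-\pi/2$. So $W_{\bar\mu}\le K$ there as well. $\square$

\section{Proof of Lemma 3}
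Write $v_p=\tc\T\dot{\p}\ge0$ and $v_q=\tc\T\dot{\q}\ge0$. By \eqref{vel}, the segment from $\q$ to $\p$ sweeps area at the rate $\lambda(v_p+v_q)/2$. No area is swept twice, because the tube is proper and $u$ is nondecreasing. The open segment lies in the open disk with center $\q$ and radius $\lambda$.

Translating a disk of radius $\lambda$ by $\delta$ covers a new area of at most $2\lambda\delta$. Enlarging it adds an annulus. Summing over finer and finer partitions, the union of the disks over an interval $I$ that starts at $t_0$ has area at most
\begin{equation*}
\pi\lambda(t_0)^2+\int_I\left(2\lambda\Vert\dot{\q}\Vert+2\pi\lambda\dot\lambda^+\right)\dd t .
\end{equation*}
Apply this to the components of $\{t:\lambda(t)<r\}$ for $r>0$. The first starts with $\lambda=0$. The others, say $N(r)$ in number, start with $\lambda=r$. Hence
\begin{equation*}
\int_{\lambda<r}\lambda v_p\dd t\le2\pi r^2N(r)+\int_{\lambda<r}\lambda\left(4\Vert\dot{\q}\Vert+4\pi\dot\lambda^+\right)\dd t .
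\end{equation*}
By the one-dimensional area formula, $\int N(r)\dd r$ is at most the negative variation of $\lambda$. This is at most $\int\dot\lambda^+\dd t$, since $\lambda$ starts at zero. Multiplying the last inequality by $r^{-2}$ and integrating over $r>0$ gives
\begin{equation*}
\int_{\lambda>0}v_p\dd t\le4\int_{\lambda>0}\Vert\dot{\q}\Vert\dd t+6\pi\int\dot\lambda^+\dd t .
\end{equation*}
Where $\lambda=0$, one has $v_p=v_q\le\Vert\dot{\q}\Vert$. $\square$

\section{Proof of Lemma 4}

\subsection{Reduction to a Left-Turning Piece}
By \textit{Remark 1}, assume that $\mathcal{T}$ is a simple polygon with $w_{\text{l}}<0<w_{\text{r}}$. Let $\g$ be a shortest path from $\gam(0)$ to $\mathcal{C}(L)$, parameterized by arc length $s$. It is a simple polygonal arc that bends only around reflex vertices of $\mathcal{T}$ \cite{LP}. So it turns left at the left boundary and right at the right boundary. Each cross section is a segment in $\mathcal{T}$, so $\g$ meets it in a connected set. Hence $u$ is nondecreasing along $\g$.

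Almost everywhere on $\{w=0\}$, one has $\text{d}u/\text{d}s=1$. It therefore suffices to consider a maximal piece of $\g$ on which $w\ne0$. Let $S$ be its length and $\Delta u$ the increase of $u$ along it. The goal is
\begin{equation}
\Delta u\le(\pi+K)S. \label{goal}
\end{equation}
After a reflection, $\lambda\triangleq-w$ is positive inside the piece. Take $s\in[0,S]$, so that $\lambda(0)=0$. The piece does not touch the right boundary, so it is left-turning.

Let $\psi\in[-\pi/2,\pi/2]$ be the angle from $\tc$ to $\g'$. Then $\alpha=\theta+\psi$ is constant on each edge and increases by the turning angle at each vertex. It is used as the heading. By \eqref{vel},
\begin{equation}
\text{d}\lambda=\sin\psi\dd s,\qquad\text{d}u=\cos\psi\dd s+\lambda\dd\theta. \label{kin}
\end{equation}

Let $\theta_1$ be the value of $\theta$ at $s=S$, and put $A=\theta_1-\pi/2$. The last heading lies in $[A,A+\pi]$. For $\beta\le A$, let $s_\beta$ be the total length of the edges with heading less than $\beta$, and write $\g_\beta=\g(s_\beta)$, $\lambda_\beta=\lambda(s_\beta)$. These quantities are left-continuous in $\beta$. The point $\g_\beta$ is either $\g(0)$ or an inner vertex of the piece.

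The step function $\bar\theta=\min(\alpha,A)+\pi/2$ equals $\theta_1$ at $s=S$. Integration by parts in \eqref{kin} gives
\begin{equation*}
\Delta u=\int_0^S\left(\cos\psi+(\bar\theta-\theta)\sin\psi\right)\dd s+\int_{-\infty}^A\lambda_\beta\dd\beta .
\end{equation*}
For $s<s_A$, one has $\bar\theta-\theta=\psi+\pi/2$. For $s>s_A$, one has $|\bar\theta-\theta-\psi|\le\pi/2$. Since $\cos\psi+\psi\sin\psi\le\pi/2$, it follows that $\Delta u\le\pi(S-s_A)+\Phi$, where
\begin{equation*}
\Phi\triangleq\frac\pi2(s_A+\lambda_A)+\int_{-\infty}^A\lambda_\beta\dd\beta .
\end{equation*}
So \eqref{goal} follows from $\Phi\le(\pi+K)s_A$. From now on, integrals in $\text{d}s$ and $\text{d}\lambda$ are taken over subsets of $[0,s_A]$.

\subsection{Tangent Segments Lie in the Tube}
Call $\beta<A$ \emph{generic} if it is not the heading of an edge. Put $\z^\pm_\beta=\g_\beta\pm\lambda_\beta\e(\beta)$. For generic $\beta<\beta'$, let $\Gamma(\beta,\beta')$ be the arc that goes straight from $\z^-_\beta$ to $\g_\beta$, follows $\g$ to $\g_{\beta'}$, and goes straight to $\z^+_{\beta'}$. It is claimed that this arc is simple.

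Let $\beta$ be generic with $\lambda_\beta>0$. Then $\beta$ lies strictly between the headings of the two edges at $\g_\beta$. So $|\beta-\theta|<\pi/2$ there, and both rays from $\g_\beta$ in the directions $\pm\e(\beta)$ enter the part of the tube strictly between the piece and $\gam$.

While a ray remains in this part, $u$ is strictly monotone along it and $|\beta-\theta|<\pi/2$. Otherwise, at the first point where the ray is parallel to a cross section, it would locally lie in that cross section, contrary to strict monotonicity before that point. Each way of leaving this part is now examined.
\begin{enumerate}
\item[(i)] Neither ray meets $\g$ again, since it would provide a strictly shorter path.
\item[(ii)] The forward ray does not reach the last cross section of the piece, since $\theta_1-\beta>\pi/2$.
\item[(iii)] The backward ray cannot reach the first cross section of the piece without meeting $\g$, since $\lambda(0)=0$.
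\item[(iv)] Neither ray reaches $\gam$ in a length less than $\lambda_\beta$, since $w$ changes at rate at most one by \eqref{vel}.
\end{enumerate}
Thus both segments of length $\lambda_\beta$ lie in $\mathcal{T}$. Along $\Gamma(\beta,\beta')$, the function $u$ is strictly increasing on the two end segments and nondecreasing on the simple middle part. The claim follows.

\subsection{Outward and Inward Inequalities}
For $\beta\le A$, consider the two inequalities
\begin{align}
\lambda_{\beta-D}&\le\int_{0<\beta-\alpha\le D}\sin(\beta-\alpha)\dd s, \label{out}\\
\lambda_{\beta}&\le-\int_{0<\beta-\alpha\le D}\cos(\beta-\alpha)\dd s. \label{in}
\end{align}
Let $\mathcal{L}(\beta)$ be the line of heading $\beta$ through $\g_\beta$. The right-hand sides are the components of $\g_\beta-\g_{\beta-D}$ along $\e(\beta-\pi/2)$ and $-\e(\beta)$. Hence \eqref{out} fails exactly when $\z^-_{\beta-D}$ is strictly right of $\mathcal{L}(\beta)$. Likewise, \eqref{in} fails exactly when $\z^+_\beta$ is strictly right of $\mathcal{L}(\beta-D)$.

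Suppose that \eqref{out} fails at $\beta$ and \eqref{in} fails at $\beta'\in[\beta,A]$. By left-continuity, both may be decreased slightly so that $\beta-D$ and $\beta'$ are generic. Consider the simple arc $\Gamma(\beta-D,\beta')$.

If $\lambda_{\beta-D}=0$, its first segment is degenerate. In that case, the failure of \eqref{out} forces the first heading of the piece to lie in $(\beta-D,\beta-\pi)$. A very short initial edge of heading $\beta-D$ can then be added, keeping the arc simple and left-turning and keeping both strict inequalities.

In either case, \textit{Lemma 1} gives $\beta>\beta'-D+2\pi>\beta'$, a contradiction. So a failure of \eqref{out} at $\beta$ implies \eqref{in} on $[\beta,A]$. Note that \eqref{out} holds trivially below the first heading. If it fails anywhere, choose a failure point $\beta_0$ at distance less than $\pi$ from the infimum of all failure points. This leaves two cases.
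\begin{enumerate}
\item[(I)] Inequality \eqref{out} holds for all $\beta\le A$.
\item[(II)] For some $\beta_0\le A$, inequality \eqref{out} holds for $\beta\le\beta_0-\pi$, and \eqref{in} holds on $[\beta_0,A]$.
\end{enumerate}

\subsection{Case I}
Put $y=A-\alpha$, which lies in some interval $(0,Y]$ for $s<s_A$. Choose $\mu$ as in \textit{Lemma 2(iv)}. At $\beta=A-x$, inequality \eqref{out} reads
\begin{equation*}
\int_{y>x+D}\text{d}\lambda\le\int_{x<y\le x+D}\sin(y-x)\dd s .
\end{equation*}
Integrating it against $\mu$ gives $\int M\dd\lambda\le\int N\dd s$, where
\begin{equation*}
M(y)=\mu([0,y-D)),\quad N(y)=\int_{[y-D,y)}\!\!\sin(y-x)\dd\mu(x).
\end{equation*}
Since $\int_{-\infty}^A\lambda_\beta\dd\beta=\int y\dd\lambda$, it follows that
\begin{equation*}
\Phi\le\int\left(\frac\pi2+N\right)\dd s+\int\left(\frac\pi2+y-M\right)\dd\lambda .
\end{equation*}
The mass bound gives $M(y)\le y+\pi/2$, so the coefficient of $\text{d}\lambda$ is nonnegative. Using $\text{d}\lambda\le\text{d}s$ and $y-M+N=W_\mu$ gives $\Phi\le(\pi+K)s_A$.

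\subsection{Case II}
Rotate the plane so that $\beta_0=0$. Put $y=-\alpha$ and $v=|\min(y,5\pi/2)-\pi|$. Integrating \eqref{out} over $\beta\le-\pi$ gives
\begin{equation*}
\int_{-\infty}^{-5\pi/2}\lambda_\beta\dd\beta\le\int_{y>\pi}(1-\cos v)\dd s .
\end{equation*}
Next, $|\text{d}\lambda|\le\text{d}s$ and \eqref{in} at $\beta=0$ give
\begin{align*}
\int_{-5\pi/2}^0\lambda_\beta\dd\beta&=\pi\lambda_0+\int_{y>0}\left(\min(y,5\pi/2)-\pi\right)\dd\lambda\\
&\le-\pi\int_{0<y\le D}\cos y\dd s+\int_{y>0}v\dd s .
\end{align*}
Finally, use \eqref{in} on $[0,A]$. With $z=\min(A+y,D)$,
\begin{align*}
\int_0^A\lambda_\beta\dd\beta+\frac\pi2\lambda_A
&\le\int_{y\le D}\left(\sin y^+-\sin z-\frac\pi2\cos z\right)\dd s\\
&\le\int_{y\le D}\left(\sin y^++1.87\right)\dd s ,
\end{align*}
because $\sqrt{1+\pi^2/4}<1.87$. Add the three estimates. The total coefficient of $\text{d}s$ is bounded as follows.
\begin{enumerate}
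\item[(i)] For $y\le0$, it is $1.87$.
\item[(ii)] For $0<y\le\pi$, it is $v+\pi\cos v+\sin v+1.87$. The maximum is $\pi+2\arctan(1/\pi)+1.87<5.63$.
\item[(iii)] For $\pi<y\le D$, it is $v+\pi\cos v+1-\cos v-\sin v+1.87$. This is at most the expression in (ii), since $1-\cos v\le2\sin v$ on $[0,\pi/2]$.
\item[(iv)] For $y>D$, it is $v+1-\cos v\le D+1$.
\end{enumerate}
Since $D+1>5.71$, all four are at most $D+1$. Therefore $\Phi\le(2\pi+1)s_A\le(\pi+K)s_A$. This proves \eqref{goal}, and summing over the pieces gives $L\le(\pi+K)d$. $\square$

\section{Proof of Lemma 5}
For $0<\epsilon<1$, put
\begin{equation*}
f_\epsilon(x)=\frac{1-\epsilon}{\epsilon}\int_x^{x+\epsilon}f(v)\dd v+\epsilon e^{-x}.
\end{equation*}
This function is positive, nonincreasing and Lipschitz, and $H_{f_\epsilon}>0$ on $[0,\infty)$. For $\theta\le\pi$, let $\rho(\theta)=f_\epsilon((-\theta)^+)$. Define a curve by $\text{d}\gam/\text{d}\theta=\rho(\theta)\e(\theta)$. It is $C^2$ in arc length, and its center of curvature is $\mathbf{o}=\gam-\rho\n$. It is first shown that the half-open radii $(\mathbf{o}(\theta),\gam(\theta)]$ are pairwise disjoint.

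Fix $\theta\le0$. For $v>0$, the signed distances by which $\gam(\theta-v)$ and $\mathbf{o}(\theta-v)$ lie behind the normal line at $\theta$ are
\begin{align*}
h_1(v)&=\int_0^v\rho(\theta-x)\cos x\dd x,\\
h_2(v)&=h_1(v)-\rho(\theta-v)\sin v .
\end{align*}
The function $h_1$ increases initially, and its local minima are at $v=D+2\pi j$, $j=0,1,\ldots$. Each minimum is a sum of values of $H_{f_\epsilon}$ and of integrals over intervals where $\cos x\ge0$. So $h_1>0$.

Next, $h_2'=\rho'(\theta-v)\sin v$ and $\rho'\ge0$. On each interval $[2\pi j,2\pi(j+1)]$, the minimum of $h_2$ is therefore at an end, where $h_2=h_1$. So $h_2\ge0$.

Thus every earlier radius lies strictly behind the normal line at $\theta$. The radii with $\theta\in[0,\pi]$ are distinct radii of a half-disk, which lies on or ahead of the normal line at $0$. This proves disjointness.

Restrict the curve to $\theta\in[-Y,\pi]$, and take $w_{\text{l}}=-(1-\epsilon)\rho$, $w_{\text{r}}=0$. This tube satisfies \textit{Assumption 1}, and
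\begin{equation*}
L=\pi f_\epsilon(0)+\int_0^Yf_\epsilon\dd x .
\end{equation*}
Its left boundary has derivative $\epsilon\rho\tc-(1-\epsilon)\rho'\n$ with respect to $\theta$. Moving along the first cross section to this boundary and then following it gives $d\le f_\epsilon(0)+\epsilon L$. As $\epsilon\to0$, the value $f_\epsilon(0)$ tends to $f(0^+)\in(0,1]$. Hence $C^*\ge\pi+\int_0^Yf\dd x$ for every $Y$. $\square$

\section{Proof of Theorem 2}
Put $\Xi=\int_0^\tau\Vert\bxi\Vert\dd t$. Write the saturated term in \eqref{robot} as $v_{\text{t}}\tc+v_{\text{n}}\n$. Its norm is exactly $\vm$, and $v_{\text{t}}>0$.

Let $\q$ be a shortest path in $\mathcal{T}_0$ from $\p(0)$ to $\mathcal{C}(L)$, with arc length $s$. The cross sections of the core are segments, so $u$ is nondecreasing along $\q$. Stop $\q$ at the cross section of $\p(\tau)$. By \textit{Assumption 2}, $u$ is also nondecreasing along $\p$. The set $\{(t,s):u(\p(t))=u(\q(s))\}$ therefore contains a monotone curve joining the initial and final pairs. Parameterizing this curve by $t+s$ puts $\p$ and $\q$ in the setting of \textit{Lemma 3}.

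Whenever $v_{\text{n}}\ne0$, the robot is outside the core and $v_{\text{n}}\n$ points toward $\q$. So $\lambda=\Vert\p-\q\Vert$ satisfies
\begin{equation*}
\text{d}\lambda\le\text{d}s+\Vert\bxi\Vert\dd t-|v_{\text{n}}|\dd t .
\end{equation*}
Since $\lambda$ starts at zero and is nonnegative, its positive variation and $\int|v_{\text{n}}|\dd t$ are both at most $d_0+\Xi$. By \textit{Lemma 3},
\begin{align*}
\vm\tau&\le\int_0^\tau\left(v_{\text{t}}+|v_{\text{n}}|\right)\dd t
\le\int_0^\tau\tc\T\dot{\p}\dd t+d_0+2\Xi\\
&\le4d_0+6\pi(d_0+\Xi)+d_0+2\Xi .
\end{align*}
This is the stated bound, and $6\pi+5<24$. $\square$

\end{document}
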